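\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Sig}{\bm\Sigma}
\newcommand{\SF}{\|\bm\Sigma\|_F}
\newcommand{\D}{\mathbf D}
\newcommand{\R}{\mathbf R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\bd}{\bm\delta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bz}{\bm\zeta}
\newcommand{\bmv}{\bm\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cp}{\stackrel{p}{\to}}
\newcommand{\cd}{\stackrel{d}{\to}}
\allowdisplaybreaks

\title{\bf Efficient Spatial-Sign Testing of High-Dimensional Alpha in Conditional Factor Models with Arbitrarily Heavy-Tailed Volatility}
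\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the time-averaged alphas of $N$ assets vanish in a factor model with smoothly varying coefficients, observed on $T$ dates. \citet{zw} obtained a joint normal--Gumbel limit, with independent components, for a sum-type and a max-type spatial-sign statistic. Their errors are i.i.d.\ with a sub-exponential volatility factor, and for smoothness $r$ and a well-conditioned scatter matrix their conditions require $N=o(T^{(4r-2)/(2r+1)})$. We show that their sum-type statistic can diverge under the null hypothesis when the tails are heavier or $N$ is larger. We then construct statistics that have the same joint limit with no upper tail bound, stationarity or mixing for the volatility, and for $N$ up to $T^{4r-2-c}$ with any $c>0$. For stationary mixing volatility and Gaussian scale mixtures with identity scatter, the new tests attain the sharp dense and sparse power bounds of an observer who knows the volatility path, even when the errors have no mean.

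\medskip
\noindent{\it Keywords:} Alpha test, Asymptotic independence, Conditional factor model, Heavy tails, Spatial sign.
\end{abstract}

\section{Introduction}

A factor model prices a collection of assets correctly only if their alphas vanish, and the test of \citet{grs} is the classical way to examine this restriction. Its assumptions fit large equity panels poorly. There may be more assets than dates, risk exposures drift, and returns share a volatility factor that is both heavy-tailed and persistent.

When alphas and loadings are smooth functions of time, the usual null hypothesis is that each alpha averages to zero over the sample \citep{ly,ak}. For a growing number of assets, \citet{ma20} gave a sum-type test aimed at dense alternatives. \citet{ma24} added a max-type test aimed at sparse alternatives and combined the two. \citet{z23} replaced least-squares residuals by their spatial signs in the sum-type test.

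The work closest to ours is \citet{zw}. They introduced a max-type statistic based on the spatial median of the residuals. Their main result, Theorem 3 of that paper, is that this statistic and the one of \citet{z23} are asymptotically independent, with Gumbel and normal limits. The theorem has two restrictions. The errors must be i.i.d.\ elliptical with a sub-exponential volatility factor, which excludes every multivariate $t$ distribution. In addition, for coefficients of H\"older smoothness $r$ and a well-conditioned scatter matrix, the conditions force $N=o(T^{(4r-2)/(2r+1)})$.

Other recent results have restrictions of the same kind. \citet{fmw} allow serially correlated errors in the conditional model, but need more than eight moments and, for a well-conditioned covariance matrix, $N=o(T^{(2r-1)/(2r+1)})$. For fund selection with constant coefficients, \citet{zsf} show that inverse-norm weighting is optimal within a class of radial weights. They assume i.i.d.\ volatility that is independent of the factors and has a finite second moment and a finite inverse fourth moment.

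These procedures all begin with a least-squares fit, which spreads one large shock over many residuals. We instead split the dates into interleaved folds, estimate the average alpha within each fold by local weighted least squares, and take spatial signs of the fold estimates. The weights come from a minimum-norm prediction problem whose relative error does not depend on how widely the volatilities differ. This gives three improvements.

First, the joint normal--Gumbel limit holds conditionally on the volatility and factor paths (Theorem~\ref{th3}). The volatility may have no positive moment, may be nonstationary or strongly dependent, and may depend on the factors. Only the sum of its inverse squares enters, through the smoothing bias. Ellipticity is not required.

Second, the admissible exponent of the dimension rises from $(4r-2)/(2r+1)$ to $4r-2$. For $r=2$ this is a change from $T^{6/5}$ to nearly $T^6$. Neither this extension nor the first is possible with the original sum-type statistic (Proposition~\ref{fail}).

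Third, we find the local power with explicit constants (Theorems~\ref{th2} and~\ref{th4}). For Gaussian scale mixtures with identity scatter, no test improves these constants, even if it is given the volatilities (Theorem~\ref{th5}).

Section~\ref{method} defines the statistics, relates them to earlier ones and treats the max-type test. Section~\ref{combine} contains the joint limit and the combined test. Section~\ref{eff} studies efficiency, and Section~\ref{concl} concludes. The proofs are in the Appendix.

\textsc{Notations.} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of a vector, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix, and $\|X\|_{L^k}=(E|X|^k)^{1/k}$. The spatial sign is $U(\bm a)=\bm a/\|\bm a\|$, with $U(\bm 0)=\bm 0$, and $\bm e_1$ is a first coordinate vector. Let $\Phi$ be the standard normal distribution function, $z_\gamma=\Phi^{-1}(1-\gamma)$, and $G(y)=\exp\{-\pi^{-1/2}e^{-y/2}\}$. Limits are taken as $N,T\to\infty$, and $c,C$ are positive constants that may change from line to line. Put $\ell=\log(NT)$. A quantity $X$ is \emph{negligible} if $\ell^CX\cp0$ for every $C$. When $N$ is at most a power of $T$, anything of order $O_p(T^{-c})$ is negligible.

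\section{Methodology}\label{method}

Let $Y_{it}$ be the return of asset $i$ at date $t$, and let $\bm f_t\in\mathbb R^p$ be observed factors, with $p$ fixed. The model is
\begin{equation}\label{model}
Y_{it}=\alpha_i(t/T)+\bm\beta_i(t/T)^\top\bm f_t+\varepsilon_{it},\qquad
\bmv_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top=v_t\bxi_t,
\end{equation}
where $v_t>0$ is an unobserved volatility common to all assets. Write $\bm Y_t=(Y_{1t},\dots,Y_{Nt})^\top$, $\bm x_t=(1,\bm f_t^\top)^\top$ and $\delta_i=T^{-1}\sum_t\alpha_i(t/T)$. We test
\[
H_0:\ \bd=(\delta_1,\dots,\delta_N)^\top=\bm 0 .
\]
The functions $\alpha_i$ need not vanish under $H_0$.

\subsection{Test procedure}

Fix a polynomial order $q$ and put $K=q(p+1)$. Choose a cell size $m>K$ and a number of folds $J$, and let $n=\lfloor T/(mJ)\rfloor-1$. Define the disjoint \emph{cells}
\[
\cC_{bj}=\{(b-1)mJ+j+kJ:\ 0\le k<m\},\qquad 1\le b\le n+1,\quad 1\le j\le J .
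\]
Fold $j$ consists of $\cF_j=\bigcup_{b\le n}\cC_{bj}$ and the spare cell $\cC_{n+1,j}$. The dates are also partitioned into the \emph{windows} $\mathcal W_b=\{(b-1)mJ+1,\dots,bmJ\}$ for $b<n$ and $\mathcal W_n=\{(n-1)mJ+1,\dots,T\}$. Each window has fewer than $3mJ$ dates.

Let $\bm\phi(u)=(1,u,\dots,u^{q-1})^\top$ and $\bm\phi_b(t)=\bm\phi(t/(mJ)-b+1)$, and set
\[
\bm z_t=\bm x_t\otimes\bm\phi_b(t)\quad(t\in\cC_{bj}),\qquad
\bm g_b=T^{-1}\sum_{t\in\mathcal W_b}\bm e_1\otimes\bm\phi_b(t).
\]
Suppose that the coefficients are polynomials of degree less than $q$ on $\mathcal W_b$. If $\sum_{t\in\cC_{bj}}a_t\bm z_t=\bm g_b$, then the systematic part of $\sum_{t\in\cC_{bj}}a_t\bm Y_t$ is exactly the contribution of the whole window $\mathcal W_b$ to $\bd$. Every fold can therefore estimate the same vector $\bd$.

\begin{algorithm}[H]
\caption{Estimator of $\bd$ from fold $j$}\label{algo}
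\begin{algorithmic}[1]
\State For $b\le n$ and $t\in\cC_{bj}$, compute
\begin{equation}\label{shat}
\hat s_t^2=\min\Big\{\Big\|\sum_{u\in\cC_{bj}}c_u\bm Y_u\Big\|^2:\ c_t=1,\ \sum_{u\in\cC_{bj}}c_u\bm z_u=\bm 0\Big\}.
\end{equation}
\State For $b\le n$, let $(\hat a_t)_{t\in\cC_{bj}}$ minimize $\sum_{t\in\cC_{bj}}a_t^2\hat s_t^2$ subject to $\sum_{t\in\cC_{bj}}a_t\bm z_t=\bm g_b$.
\State Regress $\bm Y_t$ on $\bm z_t$ by least squares within $\cC_{n+1,j}$, and let $\hat{\bm r}_j$ be the first residual.
\State With $\hat\kappa_j^2=\sum_{t\in\cF_j}\hat a_t^2\hat s_t^2$, return
\begin{equation}\label{dhat}
\hat\bd_j=\sum_{t\in\cF_j}\hat a_t\bm Y_t+\frac{\hat\kappa_j}{m}\,U(\hat{\bm r}_j).
\end{equation}
\end{algorithmic}
\end{algorithm}

If some $\hat s_t$ in the fold is zero or some constraint is infeasible, we put $\hat\bd_j=\bm 0$. No iteration is needed: when the $m\times N$ matrix $\hat{\mathbf E}$ of least-squares residuals in a cell has rank $m-K$, the numbers $\hat s_t^{-2}$ are the diagonal entries of the Moore--Penrose inverse of $\hat{\mathbf E}\hat{\mathbf E}^\top$. The last term of \eqref{dhat} is a small amount of pure noise. It keeps the estimation error of the weights from dominating when a few dates are far more precise than the rest, and it costs no efficiency as $m\to\infty$.

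With $\bm U_j=(U_{j1},\dots,U_{jN})^\top=U(\hat\bd_j)$, the fold-based spatial-sign max-type and sum-type statistics are
\begin{align}
T_{FSM}&=\max_{1\le i\le N}\frac{(\sum_jU_{ji})^2}{\sum_jU_{ji}^2}-2\log N+\log\log N,\label{FSM}\\
T_{FSS}&=\frac{\sum_{j\ne j'}\bm U_j^\top\bm U_{j'}}{\{2\sum_{j\ne j'}(\bm U_j^\top\bm U_{j'})^2\}^{1/2}},\label{FSS}
\end{align}
where $0/0=0$. Their $p$-values are $p_{FSM}=1-G(T_{FSM})$ and $p_{FSS}=1-\Phi(T_{FSS})$.

\subsection{Related works}

Several ingredients of the construction are known. Statistic \eqref{FSS} is a self-normalized form of the spatial-sign statistic of \citet{wpl}. Treating subsample estimates as observations goes back at least to \citet{im} and \citet{crs}. Weighting by inverse norms was developed for location tests by \citet{flm} and \citet{yzf}, and for alphas by \citet{zsf}. The use of symmetry to remove the bias of feasible weighted least squares is due to \citet{kak}. Our additions are the weights \eqref{shat}, the stabilized estimator \eqref{dhat}, and an expansion of that estimator that is uniform over volatility paths.

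We next explain why a new statistic is needed. Let $\tilde{\mathbf P}$ be the $T\times T$ projection onto the span of the products of $L$ B-splines with the entries of $\bm x_t$. Let $\mathbf M$ be the residual projection of the null model, in which the splines for the intercept are centered, and put $\bm h=\mathbf M\bm 1_T$. Then
\begin{equation}\label{proj}
\mathbf M=\mathbf I_T-\tilde{\mathbf P}+\bm h\bm h^\top/\|\bm h\|^2 .
\end{equation}
Let $\hat\bmv_t$ and $\tilde\bmv_t$ be the residuals given by $\mathbf M$ and $\mathbf I_T-\tilde{\mathbf P}$. The sum-type statistic in \citet{zw} is
\[
T_{CSS}=\frac{\|\bm h\|^{-2}\|\sum_th_tU(\hat\bmv_t)\|^2-1}{\hat\varsigma},\qquad
\hat\varsigma^2=\frac{\sum_{t\ne u}h_t^2h_u^2\{U(\tilde\bmv_t)^\top U(\tilde\bmv_u)\}^2}{\|\bm h\|^2(\|\bm h\|^2-1)}.
\]
Call a nonrandom design \emph{regular} if $L\to\infty$, $L=o(T)$ and, for all $t,u$,
\[
|h_t|\le C,\qquad \|\bm h\|^2\ge cT,\qquad \tilde P_{tt}\ge cL/T,\qquad |\tilde P_{tu}|\le C(L/T)e^{-cL|t-u|/T}.
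\]
One example is $f_t=(-1)^t$ with piecewise constant splines on equal blocks of even length.

\begin{prop}\label{fail}
Let the design be regular and all coefficients in \eqref{model} be zero. Then $T_{CSS}\cp+\infty$ in each of the following cases:
\begin{itemize}
\item[(i)] the $\bmv_t$ are i.i.d.\ multivariate $t$ with identity scatter and $\nu\in(0,1)$ degrees of freedom;
\item[(ii)] the $\bmv_t$ are i.i.d.\ $N(\bm 0,\mathbf I_N)$ and $N\ge T^2\log T$.
\end{itemize}
\end{prop}

In both cases the size of the sum-type test tends to one, and so does that of the truncated Cauchy combination of \citet{zw}.

\subsection{Theoretical results}

Let $\cG$ be the $\sigma$-algebra generated by $(v_t,\bm f_t)_{t\le T}$. The coefficient functions may be $\cG$-measurable, but $\bd$ is nonrandom. Let $\Sig$ be the covariance matrix of $\bxi_t$. By rescaling $v_t$ we take $\tr\Sig=N$. Write $\D=\operatorname{diag}(d_1^2,\dots,d_N^2)$ for the diagonal of $\Sig$, $\underline d=\min_id_i>0$, $\R=\D^{-1/2}\Sig\D^{-1/2}$, and
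\[
\rho=\SF/N,\qquad \cI=\sum_{t=1}^T\|\bm x_t\|^2/v_t^2 .
\]
Our conditions are as follows.

\begin{itemize}
\item[(A1)] For some $r\in(0,q]$ and $C_0\ge0$, the derivatives of order $\lceil r\rceil-1$ of all $\alpha_i$ and all entries of $\bm\beta_i$ are H\"older continuous with exponent $r-\lceil r\rceil+1$ and constant $C_0$.

\item[(A2)] With probability tending to one, in every cell any $m-1$ of the vectors $\bm z_t$ span $\mathbb R^K$.

\item[(A3)] The $\bxi_t$ are independent of one another and of $\cG$. Each has covariance matrix $\Sig$ and the same law as $-\bxi_t$. For all $k\ge2$ and $\bm w\in\mathbb R^N$,
\[
\|\bm w^\top\bxi_t\|_{L^k}\le Ck(\bm w^\top\Sig\bm w)^{1/2},\qquad
\big\|\,\|\bxi_t\|^2-N\big\|_{L^k}\le Ck^3\SF .
\]

\item[(A4)] (i) $\tr(\Sig^4)=o\{\tr^2(\Sig^2)\}$, $\|\R\|_2\log^2N=o(N)$, and $\rho$ is negligible. (ii) $\max_{i\ne i'}|R_{ii'}|$ is bounded away from one. There are positive sequences $\epsilon_N=o(1/\log N)$ and $\epsilon_N'\to0$ such that only $o(N)$ rows of $\R$ have $N^{\epsilon_N'}$ or more entries of absolute value at least $\epsilon_N$.

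\item[(A5)] $m>K$, $J/\log^7N\to\infty$, and $mJ\le\min(T/2,\ell^C)$ for some $C$. With $B=C_0(mJ/T)^r\cI^{1/2}$, the quantity $B^2(\underline d^{-2}+\rho^{-1})$ is negligible.
\end{itemize}

\begin{remark}
Condition (A2) holds if $(\bm f_1,\dots,\bm f_T)$ has a density. Indeed, the determinant of $K$ of the $\bm z_t$ in a cell is a polynomial in the factors, and it is nonzero when $\bm f_t$ takes each of $p+1$ affinely independent values $q$ times.

Condition (A3) holds for $\bxi_t=\bm\Gamma\bm W_t$ when $\bm W_t$ has independent, symmetric, standardized and uniformly sub-exponential entries. This follows from Bernstein's inequality for the first bound, and from \eqref{MZ} and \eqref{bonami} below for the second. It also holds when $\bm W_t$ is uniform on the sphere of radius $\sqrt N$, by Jensen's inequality applied to a Gaussian vector given its direction. Hence it covers every elliptical law without an atom at zero.

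The only restriction on the volatility path is the one on $B$, and increasing any $v_t$ makes it easier to satisfy. For constant coefficients we may take $C_0=0$, and the restriction disappears.
\end{remark}

\begin{remark}\label{compare}
Take $m=\lceil\ell^2\rceil$ and $J=\lceil\ell^8\rceil$. If the eigenvalues of $\Sig$ lie in $[c,C]$ and $\cI=O_p(T)$, then (A4) and (A5) hold whenever
\begin{equation}\label{range}
T^{c}\le N\le T^{4r-2-c}.
\end{equation}
In this case Condition (C7) of \citet{zw} requires $TL^{-2r}\sqrt N\to0$ and $L\sqrt N=o(T)$, so that $N=o(T^{(4r-2)/(2r+1)})$.

More generally, suppose that their Conditions (C1)--(C7) hold, with scales and average error variance normalized to order one. Their (C5) and (C7) give $\log N\asymp\log T$, $\|\R\|_2=O(N^{1-c})$ and $\|\Sig\|_2=o(\sqrt N)$, whence $\rho^2\le\|\Sig\|_2/N=o(N^{-1/2})$. They also contain the rest of (A4). Their (C2) and (C4) give $\cI=O_p(T)$. Therefore
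\[
B^2(\underline d^{-2}+\rho^{-1})=O_p\{\ell^{C}(L/T)^{2r}\}\cdot TL^{-2r}(1+N/\SF).
\]
This is negligible, since they assume that $L^3=o(T)$ and that the last factor tends to zero. Thus, apart from the rank condition (A2), their hypotheses imply ours.
\end{remark}

The theory rests on an expansion of $\hat\bd_j$. For $t\in\cC_{bj}$, the population version of \eqref{shat} is
\begin{equation}\label{s}
s_t^2=\min\Big\{\sum_uc_u^2v_u^2:\ c_t=1,\ \sum_uc_u\bm z_u=\bm 0\Big\}
=v_t^2+\bm z_t^\top\Big(\sum_{u\ne t}v_u^{-2}\bm z_u\bm z_u^\top\Big)^{-1}\bm z_t,
\end{equation}
with $u$ ranging over $\cC_{bj}$. Define $a_t$ by Step 2 of Algorithm~\ref{algo} with $s_t$ in place of $\hat s_t$, and let
\[
\kappa_j^2=\sum_{t\in\cF_j}a_t^2s_t^2,\qquad \tau_j^2=\sum_{t\in\cF_j}a_t^2v_t^2+\kappa_j^2/m^2 .
\]
These quantities are $\cG$-measurable.

\begin{prop}\label{expand}
Under Conditions (A1)--(A5), for any $\bd$,
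\[
\hat\bd_j=\bd+\tau_j(\bm Z_j+\bm\Delta_j),\qquad \bm Z_j=\sum_tw_{jt}\bxi_t,
\]
where $(w_{jt})_t$ is a $\cG$-measurable unit vector supported on fold $j$. Both $\max_{i,j}|\Delta_{ji}|/d_i$ and $\max_j\|\bm\Delta_j\|^2/\SF$ are negligible.
\end{prop}

Under $H_0$ the spatial sign removes $\tau_j$, and with it the scale of the volatility. This gives the null limit of the max-type statistic.

\begin{theorem}\label{th1}
Under $H_0$ and Conditions (A1)--(A5), $P(T_{FSM}\le y\mid\cG)\cp G(y)$ for every $y$.
\end{theorem}

To express the power by a single constant, we add a condition that is not used for the size.

\begin{itemize}
\item[(A6)] The process $(v_t,\bm f_t)$ is strictly stationary, its law does not depend on $(N,T)$, and its $\beta$-mixing coefficients satisfy $T\beta_{\rm mix}(J)\to0$. The matrix $\mathbf H=E(v_t^{-2}\bm x_t\bm x_t^\top)$ is finite and positive definite. Moreover $\min(m,n)/\log T\to\infty$.
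\end{itemize}

Geometric mixing suffices for the choice of $m$ and $J$ in Remark~\ref{compare}. No positive moment of $v_t$ is assumed. Put $\sigma_*^2=\bm e_1^\top\mathbf H^{-1}\bm e_1$. This is the asymptotic variance factor of the intercept in generalized least squares with known volatilities and constant coefficients.

\begin{prop}\label{tau}
Under Condition (A6), $\max_j|T\tau_j^2/(J\sigma_*^2)-1|\cp0$.
\end{prop}

\begin{theorem}\label{th2}
Under Conditions (A1)--(A6), if $\|\D^{-1/2}\bd\|_\infty\ge(\sqrt2+c)\,\sigma_*\sqrt{\log N/T}$ for some $c>0$, then $T_{FSM}\cp+\infty$.
\end{theorem}

Theorem 2 of \citet{zw} has an unspecified large constant and needs the upper bound $\|\bd\|^2=O(NL/T)$. Here no upper bound is needed, and Theorem~\ref{th5} shows that $\sqrt2\,\sigma_*$ cannot be lowered.

\section{Robust Cauchy combination test}\label{combine}

Combining the two tests requires their joint law. The following is our main result.

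\begin{theorem}\label{th3}
Under $H_0$ and Conditions (A1)--(A5), for all $x,y\in\mathbb R$,
\[
P(T_{FSS}\le x,\ T_{FSM}\le y\mid\cG)\cp\Phi(x)G(y).
\]
In particular, $P(T_{FSS}\le x,\ T_{FSM}\le y)\to\Phi(x)G(y)$.
\end{theorem}

For example, take bounded factors with a joint density and a well-conditioned scatter matrix. The theorem then covers multivariate $t$ errors with any positive number of degrees of freedom, throughout the range \eqref{range}. It continues to hold if the errors on any set of dates, chosen independently of the $\bxi_t$, are multiplied by arbitrarily large constants.

Following \citet{lx}, with the truncation used by \citet{zw}, let
\[
T_{FC}=\tfrac12\{\cot(\pi p_{FSS})\}_++\tfrac12\{\cot(\pi p_{FSM})\}_+ .
\]
For $\gamma<3/4$, reject $H_0$ when $T_{FC}$ exceeds the $(1-\gamma)$-quantile of $\{(X_1)_++(X_2)_+\}/2$, where $X_1$ and $X_2$ are independent standard Cauchy variables. By Theorem~\ref{th3} the size tends to $\gamma$. The test is consistent whenever either $p$-value tends to zero.

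The next result gives the local power of the sum-type test and extends the independence to local alternatives. Let
\[
\Lambda(\bd)=\frac{T\|\bd\|^2}{\sqrt2\,\sigma_*^2\SF}.
\]

\begin{theorem}\label{th4}
Assume Conditions (A1)--(A6) and $\Lambda(\bd)=O(1)$. Then $T_{FSS}-\Lambda(\bd)\cd N(0,1)$. If also $\|\Sig\|_2\log N=o(\SF)$, then for all $x,y$,
\[
P(T_{FSS}\le x,\ T_{FSM}\le y)-\Phi\{x-\Lambda(\bd)\}\,P(T_{FSM}\le y)\to0 .
\]
\end{theorem}

\begin{remark}
The lower bound on $J$ serves only the analytic critical values. Suppose that $H_0$ holds, the coefficients are polynomials of degree less than $q$, and, given the factors, the joint law of the errors is invariant under sign changes of the $\bmv_t$. Then $\hat s_t$, $\hat a_t$ and $\hat\kappa_j$ are even functions of the errors in fold $j$, so $\hat\bd_j$ is an odd function of them. Calibrating any of our statistics by random sign changes of $\bm U_1,\dots,\bm U_J$, as in \citet{crs}, therefore controls the size for all $N$, $T$ and $J$, under any cross-sectional dependence.
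\end{remark}

\section{Efficiency}\label{eff}

We now bound the power of every test, including tests that use the unobserved volatilities.

\begin{theorem}\label{th5}
Let the $\bxi_t$ be i.i.d.\ $N(\bm 0,\mathbf I_N)$ and independent of $\cG$, and let $(v_t,\bm f_t)$ be as in (A6). Let $\Psi$ be any test based on $(\bm Y_t,\bm f_t,v_t)_{t\le T}$ with $\limsup E\Psi\le\gamma$ when all coefficients are zero. Fix $\Lambda>0$ and $c\in(0,\sqrt2)$.
\begin{itemize}
\item[(i)] Over constant coefficients with $\Lambda(\bd)=\Lambda$, we have $\limsup\inf E\Psi\le\Phi(\Lambda-z_\gamma)$.
\item[(ii)] Over constant coefficients with $\|\bd\|_\infty=(\sqrt2-c)\sigma_*\sqrt{\log N/T}$, we have $\limsup\inf E\Psi\le\gamma$.
\item[(iii)] Let $p\ge1$, $C_0>0$ and $N/T^{4r-2}\to\infty$. Over $\cG$-measurable coefficients satisfying (A1) with $\Lambda(\bd)=\Lambda$, we have $\limsup\inf E\Psi\le\gamma$.
\end{itemize}
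\end{theorem}

By Theorem~\ref{th4} the sum-type test attains the bound in (i). By Theorem~\ref{th2} the max-type test attains the threshold in (ii). To first order, nothing is lost through the unknown volatilities or the time variation of the coefficients. Parts (i) and (ii) reduce to classical Gaussian detection bounds \citep{is}.

Part (iii) shows that the exponent in \eqref{range} cannot be raised while keeping this power. It uses coefficients that depend on the factor path, as our other theorems allow. We do not claim that the exponent is sharp when the coefficients are independent of random factors.

\begin{example}
Let $v_t$ be independent of $\bm f_t$, with $E\|\bm f_t\|^2<\infty$. Put $\mu_k=Ev_t^k$ and $\omega=1-E\bm f_t^\top(E\bm f_t\bm f_t^\top)^{-1}E\bm f_t$. Then $\sigma_*^2=1/(\omega\mu_{-2})$. The spatial median of \citet{zw} is centered at $\omega\bd$. Replacing the radius by $\sqrt Nv_t$ in the normalization of their Theorem 1 gives a variance factor $\sigma^2_{CSM}$ with
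\[
\frac{\sigma_{CSM}^2}{\sigma_*^2}=\frac{\mu_{-2}}{\mu_{-1}^2}+\frac{1-\omega}{\omega}\,\mu_{-2}\,E(v_t-\mu_{-1}^{-1})^2 .
\]
This ratio exceeds one unless $v_t$ is constant. See \citet{zsf} for the analogous comparison with constant coefficients. For multivariate $t_\nu$ errors the ratio is $3\pi/(8\omega)$ at $\nu=3$, and if $\omega<1$ it diverges as $\nu\downarrow2$. In contrast, $\sigma_*^2=1/\omega$ for every $\nu>0$.
\end{example}

\section{Conclusion}\label{concl}

Spatial signs of weighted fold estimates have a joint normal--Gumbel limit that survives arbitrarily heavy-tailed and dependent volatility. The limit holds for a much larger number of assets than earlier results allow, and the resulting tests match the power bounds for known volatility.

Some limitations remain. The vectors $\bxi_t$ are symmetric and serially independent, so the linear processes of \citet{fmw} are not covered. The weights are not invariant to rescaling individual assets, and Theorem~\ref{th1} does not contain every case of the marginal Gumbel limit of \citet{zw}. Finally, our conditions on $m$ and $J$ are asymptotic, and we have not studied their choice numerically.

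\appendix
\section{Proofs}

In Sections~\ref{A1}--\ref{A4} we condition on $\cG$. The random requirements in (A2) and (A5), and the conclusion of Proposition~\ref{tau} where it is used, are countably many convergences in probability. By passing to almost surely convergent subsequences, we may treat the volatilities, factors and coefficients as deterministic arrays that satisfy them. Unconditional statements follow by bounded convergence.

For a family of variables, $X\prec Y$ or $X=O_\prec(Y)$ means that for some $C$, with probability tending to one, $|X|\le\ell^CY$ holds simultaneously over the family. If the family has at most $(NT)^3$ members and $\|X\|_{L^k}\le Ck^3Y$ for all $k\ge2$, then $X\prec Y$ by Markov's inequality with $k=4\ell$. By (A5), powers of $m$ and $J$ can be absorbed in $\prec$ and in negligible terms.

\subsection{Two preliminary lemmas}\label{A1}

We use two standard inequalities, valid for $k\ge2$. For independent centered $X_t$, the Marcinkiewicz--Zygmund and Minkowski inequalities give
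\begin{equation}\label{MZ}
\Big\|\sum_tX_t\Big\|_{L^k}\le C\sqrt k\Big(\sum_t\|X_t\|_{L^k}^2\Big)^{1/2}.
\end{equation}
For independent symmetric vectors $\bm X_t$, inserting random signs and applying the inequalities of Bonami and Minkowski gives
\begin{equation}\label{bonami}
\Big\|\sum_{t<u}c_{tu}\bm X_t^\top\bm X_u\Big\|_{L^k}\le k\Big(\sum_{t<u}c_{tu}^2\|\bm X_t^\top\bm X_u\|_{L^k}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{mom}
Assume (A3). Let $\bm Z=\sum_tw_t\bxi_t$ and $\bm Z'=\sum_tw_t'\bxi_t$, where $(w_t)$ and $(w_t')$ are nonrandom unit vectors with disjoint supports. Then $\bm Z$ is centered with covariance matrix $\Sig$, and for $k\ge2$,
\[
\|\bm y^\top\bm Z\|_{L^k}\le Ck(\bm y^\top\Sig\bm y)^{1/2},\quad
\|\bm Z^\top\bm Z'\|_{L^k}\le Ck^2\SF,\quad
\big\|\,\|\bm Z\|^2-N\big\|_{L^k}\le Ck^3\SF .
\]
\end{lemma}

\begin{proof}
The first bound is Bernstein's inequality for sub-exponential summands. Expanding in eigenvectors of $\Sig$, it gives $\|\bm Z'^\top\Sig\bm Z'\|_{L^{k/2}}\le Ck^2\SF^2$. The second bound follows by applying the first conditionally on $\bm Z'$. For the third, write
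\[
\|\bm Z\|^2-N=\sum_tw_t^2(\|\bxi_t\|^2-N)+2\sum_{t<u}w_tw_u\bxi_t^\top\bxi_u,
\]
and use (A3), \eqref{bonami} and the second bound.
\end{proof}

The $\bxi_t$ need not be identically distributed, so the lemma also applies when some summands are $N(\bm 0,\Sig)$.

\begin{lemma}\label{stab}
For positive $(s_t)$ write $|\bm a|_s^2=\sum_ta_t^2s_t^2$. Let $\bm a$ and $\bm a'$ minimize $|\cdot|_s$ and $|\cdot|_{s'}$ over the same affine set. If $\max_t|s_t'^2/s_t^2-1|\le\theta\le1/2$, then $|\bm a'-\bm a|_s\le2\theta|\bm a|_s$ and $\big||\bm a'|_{s'}^2-|\bm a|_s^2\big|\le\theta|\bm a|_s^2$.
\end{lemma}

\begin{proof}
Let $\bm y=\bm a'-\bm a$. Optimality gives $\sum_ty_ta_ts_t^2=\sum_ty_ta_t's_t'^2=0$. Hence
\[
(1-\theta)|\bm y|_s^2\le|\bm y|_{s'}^2=-\sum_ty_ta_t(s_t'^2-s_t^2)\le\theta|\bm y|_s|\bm a|_s .
\]
The second claim holds because the two squared norms differ everywhere by a factor in $[1-\theta,1+\theta]$.
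\end{proof}

\subsection{Proof of Proposition~\ref{expand}}

Let $\varpi=C_0(mJ/T)^r$. Taylor expansion of the coefficients at $(b-1)mJ/T$ gives $K\times N$ matrices $\bm\Theta_b$ such that, for $t\in\cC_{bj}$,
\begin{equation}\label{taylor}
\bm Y_t=\bm\Theta_b^\top\bm z_t+v_t(\bxi_t+\bm\eta_t),\qquad
\|\bm\eta_t\|_\infty\le C\varpi\frac{\|\bm x_t\|}{v_t},\qquad
\Big\|\sum_{b\le n}\bm\Theta_b^\top\bm g_b-\bd\Big\|_\infty\le C\varpi .
\end{equation}
Put $B_{bj}^2=\varpi^2\sum_{t\in\cC_{bj}}\|\bm x_t\|^2/v_t^2$, so that $\sum_{b,j}B_{bj}^2\le B^2$. For every vector $\bm y$ indexed by $\cC_{bj}$,
\begin{equation}\label{eta}
\Big\|\sum_ty_t\bm\eta_t\Big\|_\infty\le CB_{bj}\|\bm y\| .
\end{equation}
Since $\underline d\le1$, $B$ is negligible.

\smallskip
\emph{Step 1: the weights.} By Lemma~\ref{mom}, $|\bxi_t^\top\bxi_u-NI(t=u)|\prec N\rho$. A cell has only $m\le\ell^C$ dates. Therefore, simultaneously for all cells and all $\bm y$,
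\begin{equation}\label{iso}
\Big\|\sum_ty_t\bxi_t\Big\|^2=N\|\bm y\|^2\{1+O_\prec(\rho)\},\qquad
\Big\|\sum_ty_t(\bxi_t+\bm\eta_t)\Big\|^2=\Big\|\sum_ty_t\bxi_t\Big\|^2\{1+O_\prec(B_{bj})\}.
\end{equation}
The second relation follows from the first and \eqref{eta}.

Define $\tilde s_t$ and $\tilde a_t$ as $\hat s_t$ and $\hat a_t$, but with $v_u\bxi_u$ in place of $\bm Y_u$. In a cell where some $\tilde s_t$ vanishes, put $\tilde a_t=a_t$. The constraint in \eqref{shat} removes $\bm\Theta_b$. Taking $y_u=c_uv_u$ in \eqref{iso} and minimizing over $(c_u)$ gives
\[
\tilde s_t^2=Ns_t^2\{1+O_\prec(\rho)\},\qquad \hat s_t^2=\tilde s_t^2\{1+O_\prec(B_{bj})\}.
\]
Because \eqref{iso} holds for all $\bm y$, the ratios of the volatilities play no role here.

Let $\kappa_{bj}^2=\sum_{t\in\cC_{bj}}a_t^2s_t^2$, so that $\sum_{b\le n}\kappa_{bj}^2=\kappa_j^2$. Two applications of Lemma~\ref{stab}, together with $v_t\le s_t$, give
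\begin{equation}\label{wts}
\sum_{t\in\cC_{bj}}(\tilde a_t-a_t)^2v_t^2\prec\rho^2\kappa_{bj}^2,\qquad
\sum_{t\in\cC_{bj}}(\hat a_t-\tilde a_t)^2v_t^2\prec B_{bj}^2\kappa_{bj}^2,
\end{equation}
as well as $\sum_{t\in\cC_{bj}}\hat a_t^2v_t^2\prec\kappa_{bj}^2$ and $\hat\kappa_j^2=N\kappa_j^2\{1+O_\prec(\rho+B)\}$.

\smallskip
\emph{Step 2: the weighted sum.} By \eqref{taylor} and the constraint on $\hat a_t$, with sums over $t\in\cF_j$,
\begin{align*}
\sum_t\hat a_tY_{it}-\delta_i-\sum_ta_tv_t\xi_{ti}
&=\sum_t(\tilde a_t-a_t)v_t\xi_{ti}+\sum_t(\hat a_t-\tilde a_t)v_t\xi_{ti}\\
&\quad+\sum_t\hat a_tv_t\eta_{ti}+\Big(\sum_{b\le n}\bm\Theta_b^\top\bm g_b-\bd\Big)_i .
\end{align*}
Call the four terms $E_1,\dots,E_4$.

Write $E_1=\sum_bX_b$, where $X_b$ is the contribution of $\cC_{bj}$. The $X_b$ are independent. Each is symmetric, since changing the signs of all $\bxi_t$ in a cell leaves the $\tilde a_t$ unchanged. By \eqref{wts} and $|\xi_{ti}|\prec d_i$, with probability tending to one we have $|X_b|\le\ell^C\rho\kappa_{bj}d_i$ for all $b,i,j$. The variables $X_bI(|X_b|\le\ell^C\rho\kappa_{bj}d_i)$ are independent, bounded and centered. Hoeffding's inequality and a union bound over $(i,j)$ give $E_1\prec\rho\kappa_jd_i$.

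By \eqref{wts}, \eqref{eta} and the Cauchy--Schwarz inequality,
\[
E_2\prec d_i\sum_bB_{bj}\kappa_{bj}\le B\kappa_jd_i,\qquad E_3\prec\sum_bB_{bj}\kappa_{bj}\le B\kappa_j .
\]
The first coordinates of the constraints give $1=\sum_{t\in\cF_j}a_t\le\kappa_j\cI^{1/2}$. Hence $|E_4|\le C\varpi\le CB\kappa_j$.

\smallskip
\emph{Step 3: the stabilizing term.} We have $\hat{\bm r}_j=\sum_{t\in\cC_{n+1,j}}c_t\bm Y_t$, where $(c_t)$ is nonrandom, $\sum_tc_t\bm z_t=\bm 0$, and $(c_t)\ne\bm 0$ by (A2). Let $\bm y$ be the unit vector in the direction of $(c_tv_t)$, and let $\bm Z_j^0=\sum_ty_t\bxi_t$. Then $U(\hat{\bm r}_j)=U(\bm Z_j^0+\sum_ty_t\bm\eta_t)$. By \eqref{eta}, \eqref{iso}, $|Z^0_{ji}|\prec d_i$ and the estimate of $\hat\kappa_j$,
\[
\hat\kappa_jU(\hat{\bm r}_j)_i-\kappa_jZ_{ji}^0\prec\kappa_j\{\rho d_i+B(1+d_i)\}.
\]

Now set $\bm Z_j=\tau_j^{-1}(\sum_{t\in\cF_j}a_tv_t\bxi_t+m^{-1}\kappa_j\bm Z_j^0)$. Its coefficient vector has unit length, because the spare cell is disjoint from $\cF_j$. Since $\kappa_j\le m\tau_j$, Steps 2 and 3 give $\Delta_{ji}\prec\rho d_i+B(1+d_i)$. Using $\sum_id_i^2=N$, we obtain
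\[
|\Delta_{ji}|/d_i\prec\rho+B/\underline d,\qquad \|\bm\Delta_j\|^2/\SF\prec\rho+B^2/\rho .
\]
Both bounds are negligible by (A4) and (A5). \qed

\subsection{Gaussian approximation and independence}

For $\bm\nu,\bm w\in\mathbb R^N$ and nonempty $\cA\subset\{1,\dots,N\}$, let $M_\cA(\bm w)=\max_{i\in\cA}|\nu_i+w_i/d_i|$. We omit $\cA$ when it contains all indices. Let $\bz\sim N(\bm 0,\Sig)$ and
\[
\bm S=\frac1{\sqrt J}\sum_j\bm Z_j,\qquad
Q=\frac{\sum_{j\ne j'}\bm Z_j^\top\bm Z_{j'}}{\sqrt2J\SF},\qquad
Q_0=\frac{\|\bz\|^2-N}{\sqrt2\SF}.
\]
Lyapunov's theorem and (A4) give $Q_0\cd N(0,1)$. Nazarov's inequality \citep[Lemma A.1]{cck17} gives, for all $\bm\nu$, $\cA$, $u$ and $a>0$,
\begin{equation}\label{naz}
P\{u<M_\cA(\bz)\le u+a\}\le Ca\sqrt{\log(2N)} .
\end{equation}

We smooth the maximum as in \citet{cck13}. Fix $\theta\in(0,1)$ and a smooth $\chi$ with $I(t\le0)\le\chi(t)\le I(t\le1)$. Put $\lambda_1=\sqrt{\log(2N)}/\theta$, $\lambda_2=\lambda_1\log(2N)$ and
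\[
F(\bm w)=\lambda_2^{-1}\log\sum_{i\in\cA}\sum_{\pm}e^{\pm\lambda_2(\nu_i+w_i/d_i)}.
\]
Define $\psi(\bm w)=\chi[\lambda_1\{F(\bm w)-u\}]$ and $\varphi(t)=\chi\{(t-x)/\theta\}$. Since $0\le F-M_\cA\le1/\lambda_1$,
\begin{equation}\label{sand}
I(M_\cA\le u-1/\lambda_1)\le\psi\le I(M_\cA\le u+1/\lambda_1).
\end{equation}
By \eqref{naz}, shifting $u$ by $2/\lambda_1$ and $x$ by $\theta$ changes the Gaussian probabilities below by at most $C\theta+o(1)$. It is therefore enough to prove the next two lemmas with $\varphi$ and $\psi$ in place of the indicators, for each fixed $\theta$ and uniformly in $x,u,\bm\nu$. Constants in these two proofs may depend on $\theta$.

\begin{lemma}\label{lind}
Under (A1)--(A5), uniformly in $x$, $u$ and $\bm\nu$,
\[
P\{Q\le x,\ M(\bm S)\le u\}-P\{Q_0\le x,\ M(\bz)\le u\}\to0 .
\]
\end{lemma}

\begin{proof}
Replace $\bm Z_1,\dots,\bm Z_J$ one at a time by independent $N(\bm 0,\Sig)$ vectors $\bz_1,\dots,\bz_J$. At step $j$, let $\bm S^-$ and $Q^-$ be the values of $\bm S$ and $Q$ with the $j$th vector set to zero. Let $\bm V$ be $\bm Z_j$ or $\bz_j$. Because $Q$ has no diagonal terms, inserting $t\bm V$ gives the function
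\[
\Upsilon(t)=\varphi(Q^-+tA)\,\psi(\bm S^-+t\bm V/\sqrt J),\qquad A=\frac{\sqrt2\,\bm V^\top\bm S^-}{\sqrt J\SF}.
\]
The expectations of $\Upsilon(0)$, $\Upsilon'(0)$ and $\Upsilon''(0)$ are the same for both choices of $\bm V$. By Lemma~\ref{mom}, $E|A|^3\le CJ^{-3/2}$.

Put $y_i=V_i/(d_i\sqrt J)$. Let $\pi_i(t)$ be the share of index $i$ in the sum defining $F(\bm S^-+t\bm V/\sqrt J)$, and let $\bar y(t)^3=\sum_i\pi_i(t)|y_i|^3$. The $k$th derivative of $F$ in $t$ is $\lambda_2^{k-1}$ times the $k$th cumulant of a variable whose absolute value is $|y_i|$ with probability $\pi_i(t)$. For $1\le k\le3$, the $k$th derivative of $\psi$ in $t$ is thus at most
\[
C\lambda_1\lambda_2^{k-1}\bar y(t)^k\le C\{(\lambda_1\lambda_2^2)^{1/3}\bar y(t)\}^k
\]
in absolute value. Hence $|\Upsilon'''(t)|\le C\{|A|^3+\lambda_1\lambda_2^2\,\bar y(t)^3\}$.

If $\lambda_2\|\bm y\|_\infty\le1$, then $\pi_i(t)\le e^2\pi_i(0)$ for $t\in[0,1]$. The weights $\pi_i(0)$ are independent of $\bm V$. The Cauchy--Schwarz inequality and the sub-exponential tails of $V_i/d_i$ therefore give
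\[
E\sup_{0\le t\le1}\bar y(t)^3\le CJ^{-3/2}+CJ^{-3/2}(\log N)^3\big(Ne^{-c\sqrt J/\lambda_2}\big)^{1/2}\le CJ^{-3/2},
\]
where we used $\sqrt J/(\lambda_2\log^2N)\to\infty$. The total error of the $J$ replacements is at most $C\lambda_1\lambda_2^2/\sqrt J\le C(\log^7N/J)^{1/2}\to0$.

After all replacements, $\bm S$ becomes $\bz=J^{-1/2}\sum_j\bz_j$, and $Q$ becomes
\[
Q_0-\frac{\sum_j(\|\bz_j\|^2-N)}{\sqrt2J\SF}.
\]
The last fraction has mean zero and variance $1/J$, and $\varphi$ is Lipschitz. This completes the proof.
\end{proof}

\begin{lemma}\label{indep}
Assume (A4) and $(\log N)^2\max_{i\in\cA}(\Sig^3)_{ii}/d_i^2=o(\SF^2)$. Then, uniformly in $x$, $u$ and $\bm\nu$,
\[
P\{Q_0\le x,\ M_\cA(\bz)\le u\}-\Phi(x)P\{M_\cA(\bz)\le u\}\to0 .
\]
\end{lemma}

\begin{proof}
Let $\bz'$ be an independent copy of $\bz$. For smooth $f,g$ with gradients of polynomial growth, the Gaussian covariance identity \citep{hps} states that
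\[
\operatorname{Cov}\{f(\bz),g(\bz)\}=\int_0^1E\big\{\nabla f(\bz)^\top\Sig\,\nabla g(t\bz+\sqrt{1-t^2}\,\bz')\big\}\,dt .
\]
The gradient of $\varphi(Q_0)$ is $\sqrt2\varphi'(Q_0)\bz/\SF$. That of $\psi$ is supported on $\cA$ and satisfies $\sum_id_i|\partial_i\psi|\le C\lambda_1$. Since $(\Sig\bz)_i$ is normal with variance $(\Sig^3)_{ii}$,
\[
|\operatorname{Cov}\{\varphi(Q_0),\psi(\bz)\}|\le\frac{C\lambda_1}{\SF}E\max_{i\in\cA}\frac{|(\Sig\bz)_i|}{d_i}
\le\frac{C\log N}{\SF}\max_{i\in\cA}\frac{\{(\Sig^3)_{ii}\}^{1/2}}{d_i}\to0 .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{th1}--\ref{th4}}\label{A4}

Put $\bm\mu_j=\bd/\tau_j$, $\bar{\bm\mu}=J^{-1/2}\sum_j\bm\mu_j$, $\bm\nu=\D^{-1/2}\bar{\bm\mu}$ and $\bar\Lambda=\|\bar{\bm\mu}\|^2/(\sqrt2\SF)$. Let $u_N=(2\log N-\log\log N+y)^{1/2}$.

\begin{lemma}\label{reduce}
Assume (A1)--(A5) and $\sum_j\|\bm\mu_j\|^2=O(\SF)$. Then $T_{FSS}=Q+\bar\Lambda+o_p(1)$. If also $\sum_j\|\D^{-1/2}\bm\mu_j\|_\infty^2=O(\log N)$, then for fixed $y$, uniformly in $x$,
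\begin{equation}\label{red}
P(T_{FSS}\le x,\ T_{FSM}\le y)=P\{Q_0\le x-\bar\Lambda,\ M(\bz)\le u_N\}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{expand}, $\bm U_j=U(\bm\mu_j+\bm Z_j+\bm\Delta_j)$. We have $\|\bm\mu_j\|^2=O(N\rho)$ and $\|\bm Z_j\|^2-N\prec N\rho$. Hence $\max_j\big|N^{-1/2}\|\bm\mu_j+\bm Z_j+\bm\Delta_j\|-1\big|$ is negligible.

For $j\ne j'$, the vector $\bm\Delta_j$ depends only on fold $j$ and is independent of $\bm Z_{j'}$. Lemma~\ref{mom} gives
\[
\bm\Delta_j^\top\bm Z_{j'}\prec\SF^{1/2}\|\bm\Delta_j\|,\qquad (\bm\mu_j+\bm Z_j)^\top(\bm\mu_{j'}+\bm Z_{j'})\prec\SF .
\]
It follows that, up to a uniformly negligible error,
\[
\frac{N\bm U_j^\top\bm U_{j'}}{\SF}=
\frac{\bm Z_j^\top\bm Z_{j'}}{\SF}+\frac{\bm\mu_j^\top\bm Z_{j'}+\bm\mu_{j'}^\top\bm Z_j}{\SF}+\frac{\bm\mu_j^\top\bm\mu_{j'}}{\SF}
=:A^{(1)}_{jj'}+A^{(2)}_{jj'}+A^{(3)}_{jj'} .
\]
The error remains negligible after summing over the $J(J-1)$ pairs. In the next two paragraphs, unmarked sums run over $j\ne j'$.

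For the numerator of \eqref{FSS}, $(\sqrt2J)^{-1}\sum A^{(1)}_{jj'}=Q$ and $(\sqrt2J)^{-1}\sum A^{(3)}_{jj'}=\bar\Lambda+O(1/J)$. The variable $J^{-1}\sum A^{(2)}_{jj'}$ is centered. Its variance is at most $4\|\Sig\|_2\sum_j\|\bm\mu_j\|^2/\SF^2=O(\|\Sig\|_2/\SF)$, which tends to zero by (A4).

For the denominator, $A^{(1)}_{jj'}$ has second moment one and a bounded fourth moment, and terms with disjoint index pairs are independent. Hence $J^{-2}\sum(A^{(1)}_{jj'})^2\cp1$. Also $J^{-2}\sum E(A^{(2)}_{jj'})^2=O(1/J)$ and $J^{-2}\sum(A^{(3)}_{jj'})^2=O(J^{-2})$. Since $Q+\bar\Lambda=O_p(1)$, the first claim follows.

Under the additional assumption, $(\mu_{ji}+Z_{ji})/d_i\prec1$, and $\sqrt NU_{ji}/d_i$ differs from it by a uniformly negligible amount. By \eqref{MZ} with $k=\log N$,
\[
\max_i\Big|J^{-1}\sum_jZ_{ji}^2/d_i^2-1\Big|=O_p\{(\log N)^{5/2}J^{-1/2}\}=o_p(1/\log N).
\]
Moreover $\max_i(J^{-1}\sum_j\mu_{ji}^2/d_i^2)^{1/2}=O\{(\log N/J)^{1/2}\}=o(1/\log N)$. Thus
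\[
\max_i\frac{|\sum_jU_{ji}|}{(\sum_jU_{ji}^2)^{1/2}}=\{M(\bm S)+o_p(1/\log N)\}\{1+o_p(1/\log N)\}.
\]
So there is $a_N=o(1/\sqrt{\log N})$ such that, outside an event of vanishing probability, the event $\{T_{FSM}\le y\}$ lies between $\{M(\bm S)\le u_N-a_N\}$ and $\{M(\bm S)\le u_N+a_N\}$. Lemma~\ref{lind} and \eqref{naz} give \eqref{red}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th1} and~\ref{th3}]
Under $H_0$, \eqref{red} holds with $\bar\Lambda=0$ and $\bm\nu=\bm 0$. Theorem 2 of \citet{fjll} states that if $\bm X\sim N(\bm 0,\R)$ and $\R$ satisfies (A4)(ii), then $P(\|\bm X\|_\infty\le u_N)\to G(y)$. Hence $P\{M(\bz)\le u_N\}\to G(y)$. Letting $x\to\infty$ in \eqref{red} proves Theorem~\ref{th1}.

Put $\theta_N=(\|\R\|_2\log^2N/N)^{1/2}$, which tends to zero, and
\[
\cA=\{i:\ (\Sig^3)_{ii}/d_i^2\le\theta_N\SF^2/\log^2N\}.
\]
The matrix $\Sig^{1/2}\D^{-1}\Sig^{1/2}$ has the same eigenvalues as $\R$, so
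\[
\sum_i(\Sig^3)_{ii}/d_i^2=\tr(\Sig^{1/2}\D^{-1}\Sig^{1/2}\,\Sig^2)\le\|\R\|_2\SF^2 .
\]
At most $\theta_NN$ indices therefore lie outside $\cA$. Since $N\{1-\Phi(u_N)\}=O(1)$, the events $\{M(\bz)\le u_N\}$ and $\{M_\cA(\bz)\le u_N\}$ differ by an event of probability $O(\theta_N)$. Lemma~\ref{indep} applies to $\cA$, and the right side of \eqref{red} tends to $\Phi(x)G(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $i$ maximize $|\delta_i|/d_i$, and assume $\delta_i>0$ without loss of generality. Put $\mu=\delta_i\sqrt{T/J}/(d_i\sigma_*)$, so that $\mu\ge(\sqrt2+c)\sqrt{\log N/J}$. By Lemma~\ref{mom},
\[
\bm\mu_j^\top\bm Z_j\prec\|\bm\mu_j\|\sqrt{N\rho}\le\sqrt\rho\,(\|\bm\mu_j\|^2+N).
\]
Hence, whatever the size of $\bd$, $\|\bm\mu_j+\bm Z_j+\bm\Delta_j\|^2$ equals $\|\bm\mu_j\|^2+N$ up to a uniformly negligible relative error. By Proposition~\ref{tau}, apart from a positive factor common to all $j$,
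\[
U_{ji}=c_j(1+o_j)(c_j'\mu+Z_{ji}/d_i+o_j'),
\]
where $c_j,c_j'$ are nonrandom and tend to one uniformly, and $o_j,o_j'$ are uniformly negligible. On this scale,
\[
J^{-1/2}\sum_jU_{ji}=\sqrt J\mu\{1+o_p(1)\}+O_p(1),\qquad
\Big(J^{-1}\sum_jU_{ji}^2\Big)^{1/2}\le(1+\mu)\{1+o_p(1)\}.
\]
Their ratio is at least $\{1-o_p(1)\}\sqrt J\mu/(1+\mu)$. The function $\mu/(1+\mu)$ is increasing and $\log N/J\to0$, so the ratio is at least $\{\sqrt2+c-o_p(1)\}\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
By Proposition~\ref{tau}, $\sum_j\tau_j^{-2}=O(T)$ and $\bar\Lambda=\Lambda(\bd)+o(1)$. The first claim follows from Lemma~\ref{reduce} and Lemma~\ref{lind} with $u\to\infty$.

For the second, we may pass to a subsequence along which $T\|\D^{-1/2}\bd\|_\infty^2/\log N$ either diverges or is bounded. In the first case $P(T_{FSM}\le y)\to0$ by Theorem~\ref{th2}, and the claim follows. In the second case \eqref{red} holds. Since $(\Sig^3)_{ii}\le\|\Sig\|_2^2d_i^2$, Lemma~\ref{indep} applies to the full index set. Using \eqref{red} also with $x\to\infty$, we get
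\[
P(T_{FSS}\le x,\ T_{FSM}\le y\mid\cG)=\Phi\{x-\Lambda(\bd)\}P(T_{FSM}\le y\mid\cG)+o_p(1).
\]
Taking expectations completes the proof, because $\Lambda(\bd)$ is nonrandom.
\end{proof}

\subsection{Proof of Proposition~\ref{tau}}

The dates in $\cF_j$ are $J$ apart. By the definition of $\beta$-mixing and induction, the law of $(v_t,\bm f_t)_{t\in\cF_j}$ is within $(T/J)\beta_{\rm mix}(J)=o(1/J)$ in total variation of the product of its marginals. It therefore suffices to show, for i.i.d.\ data and each $\theta>0$, that
\begin{equation}\label{goal}
\max_jP(|T\tau_j^2/J-\sigma_*^2|>\theta)=o(1/J).
\end{equation}
Write
\[
\frac{T\tau_j^2}{J}=\frac{mJ}{T}\sum_{b\le n}X_{bj},\qquad
X_{bj}=\frac{T^2}{mJ^2}\sum_{t\in\cC_{bj}}a_t^2(v_t^2+s_t^2/m^2),
\]
with $X_{bj}=\infty$ if the rank condition fails in that cell. Note that $nmJ/T\to1$ and
\begin{equation}\label{kap}
\sum_{t\in\cC_{bj}}a_t^2s_t^2=\bm g_b^\top\Big(\sum_{t\in\cC_{bj}}s_t^{-2}\bm z_t\bm z_t^\top\Big)^{-1}\bm g_b .
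\end{equation}

\emph{Convergence in one cell.} For fixed $j$, the $X_{bj}$ with $b<n$ are i.i.d. Let $\mathbf V=\int_0^1\bm\phi\bm\phi^\top$. The summands $v_t^{-2}\bm x_t\bm x_t^\top$ are integrable, and the arguments of $\bm\phi$ in a cell form a grid of mesh $1/m$. The weak law of large numbers thus gives, uniformly in $j$,
\[
m^{-1}\sum_{t\in\cC_{bj}}v_t^{-2}\bm z_t\bm z_t^\top\cp\mathbf H\otimes\mathbf V,\qquad
m^{-1}\max_{t\in\cC_{bj}}v_t^{-2}\|\bm z_t\|^2\cp0 .
\]
By \eqref{s}, $\max_{t\in\cC_{bj}}|s_t^2/v_t^2-1|\cp0$. Also $T\bm g_b/(mJ)\to\bm e_1\otimes\mathbf V\bm e_1$. Hence \eqref{kap} gives $X_{bj}\cp(\bm e_1^\top\mathbf H^{-1}\bm e_1)(\bm e_1^\top\mathbf V\bm e_1)=\sigma_*^2$, uniformly in $j$.

\emph{A bound for all cells.} Call $t$ good if $v_t\le A$ and $\|\bm x_t\|\le A$. Choose the constant $A$ so large that $E\{\bm x_t\bm x_t^\top I(t\text{ is good})\}$ is positive definite. By Hoeffding's inequality, with probability at least $1-Ce^{-cm}$, the sum of $\bm z_t\bm z_t^\top$ over the good dates of a cell has smallest eigenvalue at least $cm$. On this event and for large $m$, the rank condition holds, and \eqref{s} gives $s_t^2\le2A^2$ at every good date. Since $\|\bm g_b\|\le CmJ/T$, \eqref{kap} then yields $X_{bj}\le C_*$ for a constant $C_*>\sigma_*^2$. This also holds for $b=n$.

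The probability that the bound fails somewhere in fold $j$ is at most $Cne^{-cm}=o(1/J)$. The variables $\min(X_{bj},C_*)$, $b<n$, are i.i.d.\ and bounded, and their mean tends to $\sigma_*^2$ uniformly in $j$. By Hoeffding's inequality, their average deviates from its mean by more than $\theta/2$ with probability at most $2e^{-cn}=o(1/J)$. This proves \eqref{goal}. \qed

\subsection{Proof of Theorem~\ref{th5}}

Let $\bm\vartheta=\mathbf H^{-1}\bm e_1/\sigma_*^2$, whose first entry is one, and take $(\alpha_i,\bm\beta_i^\top)^\top=\delta_i\bm\vartheta$. The likelihood ratio against zero coefficients is $\exp(\sqrt{I_T}\,\bd^\top\bz-I_T\|\bd\|^2/2)$, where
\[
I_T=\sum_t(\bm x_t^\top\bm\vartheta)^2/v_t^2,\qquad \bz=I_T^{-1/2}\sum_t(\bm x_t^\top\bm\vartheta)\bm Y_t/v_t^2 .
\]
Under the null law, $\bz\sim N(\bm 0,\mathbf I_N)$ given $\cG$. By the ergodic theorem, $I_T/T\cp\bm\vartheta^\top\mathbf H\bm\vartheta=\sigma_*^{-2}$.

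(i) Let $\delta_i=\pm a$ with independent uniform signs, where $a^2=\sqrt{2/N}\,\sigma_*^2\Lambda/T$. Put $w^2=I_Ta^2=\sqrt{2/N}\,\Lambda\{1+o_p(1)\}$. The logarithm of the averaged likelihood ratio is
\[
\sum_i\{\log\cosh(w\zeta_i)-w^2/2\}=\frac{w^2}2\sum_i(\zeta_i^2-1)-\frac{w^4}{12}\sum_i\zeta_i^4+O_p(Nw^6).
\]
It converges in law to $N(-\Lambda^2/2,\Lambda^2)$. The Neyman--Pearson lemma and Le Cam's third lemma bound the average power by $\Phi(\Lambda-z_\gamma)+o(1)$.

(ii) Let $\bd$ have one nonzero entry $a=(\sqrt2-c)\sigma_*\sqrt{\log N/T}$ at a uniformly chosen position. With probability tending to one, $w^2=I_Ta^2\le(2-c')\log N$ for some $c'>0$. The averaged likelihood ratio is $\mathcal L=N^{-1}\sum_ie^{w\zeta_i-w^2/2}$. On that event, the von Bahr--Esseen inequality gives
\[
E(|\mathcal L-1|^{1+\theta}\mid\cG)\le CN^{-\theta}e^{\theta(1+\theta)w^2/2},
\]
which tends to zero for small fixed $\theta>0$. Hence the mixture and the null law merge in total variation.

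(iii) Let every $\delta_i$ equal the number $a$ in (i). Then $\Lambda(\bd)=\Lambda$ and $a=o(T^{-r})$. Since $\mathbf H$ is positive definite, for some $c'>0$ the set $\mathcal T=\{t:|f_{1t}|\ge c'\}$ has at least $c'T$ elements with probability tending to one. Let $\chi_0$ be smooth and supported in $(-1/2,1/2)$, with $\chi_0(0)=1$. On that event put
\[
\alpha_i(u)=\frac{aT}{|\mathcal T|}\sum_{t\in\mathcal T}\chi_0(Tu-t),\qquad
\beta_{i1}(u)=-\frac{aT}{|\mathcal T|}\sum_{t\in\mathcal T}\frac{\chi_0(Tu-t)}{f_{1t}},
\]
and set the other loadings to zero. Off the event take $\alpha_i\equiv a$ and $\bm\beta_i\equiv\bm 0$. The H\"older constants are $O(aT^r)=o(1)$, so (A1) holds for large $T$. On the event, $\bm Y_t=\bmv_t$ for all $t$, exactly as with zero coefficients. \qed

\subsection{Proof of Proposition~\ref{fail}}

(i) By \eqref{proj}, $\hat\bmv_t=\tilde\bmv_t+h_t\bar\bmv$, where $\bar\bmv=\sum_uh_u\bmv_u/\|\bm h\|^2$. Write $\bmv_t=v_t\bxi_t$ with standard normal $\bxi_t$ and $P(v_t>x)\asymp x^{-\nu}$ for $x\ge1$. Put $A_T=\sqrt N\,T^{1/\nu-1}$.

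Given the volatilities, $\bar\bmv$ is normal with covariance matrix $\|\bm h\|^{-4}(\sum_th_t^2v_t^2)\mathbf I_N$. At least $cT$ dates have $|h_t|\ge c$, and the largest $v_t$ among them is of exact order $T^{1/\nu}$ in probability. Hence $A_T/\|\bar\bmv\|=O_p(1)$.

Since $\nu<1$, we have $E\min(1,a\|\bmv_u\|/\sqrt N)\le Ca^\nu$ for all $a>0$. Subadditivity of $\min(1,\cdot)$ gives, uniformly in $t$,
\[
E\min(1,\|\tilde\bmv_t\|/A_T)\le CT^{\nu-1}\Big(1+\sum_u|\tilde P_{tu}|^\nu\Big)\le CL^{\nu-1}\to0 .
\]
The inequality $\|U(\bm a+\bm b)-U(\bm a)\|\le2\min(1,\|\bm b\|/\|\bm a\|)$ now yields
\[
\Big\|\sum_th_tU(\hat\bmv_t)-U(\bar\bmv)\sum_t|h_t|\Big\|\le2\sum_t\min(|h_t|,\|\tilde\bmv_t\|/\|\bar\bmv\|)=o_p(T).
\]
As $\sum_t|h_t|\ge cT$, the numerator of $T_{CSS}$ is at least $cT$ with probability tending to one. On the other hand, $\hat\varsigma^2\le2$ for large $T$.

(ii) By \eqref{proj} and regularity, $1/2\le M_{tt}\le1-cL/T$ for large $T$. Chi-square concentration and $N\ge T^2\log T$ give $\|\hat\bmv_t\|^2=NM_{tt}\{1+O_p(1/T)\}$ uniformly in $t$. Let $\mathbf E$ be the $T\times N$ error matrix and $y_t=h_tM_{tt}^{-1/2}$. Then
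\[
\sum_th_tU(\hat\bmv_t)=N^{-1/2}\mathbf E^\top\mathbf M(\bm y+\bm y'),\qquad\|\bm y'\|=O_p(\|\bm h\|/T).
\]
We have $\|\mathbf E\|_2=O_p(\sqrt N)$, and $\|\mathbf E^\top\mathbf M\bm y\|^2/\|\mathbf M\bm y\|^2$ is $\chi^2_N$. Since $\mathbf M\bm h=\bm h$,
\[
\|\mathbf M\bm y\|\ge\bm h^\top\bm y/\|\bm h\|\ge(1+cL/T)\|\bm h\| .
\]
Because $L\to\infty$, the numerator of $T_{CSS}$ is at least $cL/T$ with probability tending to one.

For the denominator, $\min_t\|\tilde\bmv_t\|^2\ge N/2$ with probability tending to one, and $E(\tilde\bmv_t^\top\tilde\bmv_u)^2\le N^2\tilde P_{tu}^2+2N$ for $t\ne u$. Also $\sum_{t,u}\tilde P_{tu}^2\le(p+1)L$. Thus $\hat\varsigma^2=O_p(L/T^2+1/N)=O_p(L/T^2)$, and $T_{CSS}$ grows at least at the rate $\sqrt L$ in probability. \qed

\end{document}
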